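# Approximate projection onto sparse convex constraints in polylogarithmically many rounds on random inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Graph Neural Network can be made to respect convex constraints by projecting its output, for example with the Component-Averaged Dykstra (CAD) algorithm. We show that CAD may need polynomially many message-passing rounds to bring every constraint within tolerance, even for bounded degrees and Gaussian inputs. We then introduce anchored CAD, whose rounds have the same cost. On inputs with Gaussian-type concentration it returns, with high probability, the exact projection onto a system in which each of the $m$ constraints has moved by at most $\epsilon$. For every feasible bounded-degree system of convex constraints, fixed up to translation, $O(\epsilon^{-1}\log^{3/2}(m/\epsilon))$ rounds suffice once a single vector has been learned from samples. No condition number or constraint qualification is involved. For bounded-degree systems of half-spaces oriented at random around a ball of fixed radius, and an independent input symmetric about its centre, nothing has to be learned and $\epsilon^{-1}$ improves to $\epsilon^{-1/2}$. This rests on an exponential tail bound for Lagrange multipliers under random orientations, which is the same for every constraint matrix.

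## 1 Introduction

Projection is a standard way to make a machine learning (ML) model obey convex constraints. In a Graph Neural Network (GNN), the feasible set $C$ is an intersection of many local constraints, and the projection is itself computed by message passing. Rashwan, Briggs, Budd and Kreusser [1] build their ProjNet architecture on the CAD algorithm [2]. They identify its limit and observe that it is fast on large random instances. They leave open how many rounds are needed before the *worst* constraint is within tolerance, and how this number grows with the graph. The answer decides whether such a layer scales.

Existing rates do not settle this. Dykstra-type methods converge linearly under regularity assumptions, at a rate that depends on the geometry of the intersection [3, 4, 5]. The general sublinear bounds involve the Euclidean norm of a Lagrange multiplier [6], which grows with the number of active constraints. Area convexity [7] controls the worst violation in logarithmically many iterations, but it addresses linear feasibility in a known box, and its cost scales with that box.

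One may hope to do better by learning. Guarantees for learned warm starts typically scale with the distance from the prediction to a solution of the new instance [8, 9]. If the input fluctuates at every node, this distance is polynomially large for any fixed prediction. Moreover, linear programming remains P-complete when the polyhedron is fixed in advance [10], so preprocessing is not expected to give fast parallel exact solutions on worst-case inputs.

One may also study random instances. A classical model fixes an arbitrary matrix and chooses the directions of the inequalities at random. In such sign-invariant models, simplex methods take polynomially many steps on average [11, 12]. Polynomial bounds are also known for a first-order method on dense random linear programs [13]. We are not aware of a polylogarithmic bound for projection that allows an arbitrary sparse matrix.

We obtain polylogarithmic bounds by both routes. Our algorithm solves one step of the method of multipliers [14] from a reference multiplier, which we call the anchor. With penalty parameter $\kappa$, the multiplier fluctuates by only about $\sqrt\kappa$ at each constraint, and the error is its deviation from the anchor divided by $\kappa$. It therefore suffices to remove the *mean* deviation. Learning does this for arbitrary constraints, and a hidden symmetry does it for randomly oriented ones.

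Two of our tools have well-known predecessors. Gaussian concentration has been used to study projections in statistics, notably by Chatterjee [15]. The identity that reveals the symmetry is a functional form of the additivity of nearest-point maps in convex geometry [16, Section 4.1].

### 1.1 Contributions

1. For any feasible system of convex constraints of bounded degree, and any concentrated input distribution, we prove that one learned anchor gives an approximate projection in polylogarithmically many rounds (Theorem 1).
2. For randomly oriented half-spaces, possibly mixed with symmetric convex sets, and an independent symmetric concentrated input, we prove such a bound with the zero anchor (Theorem 2).
3. For half-spaces in the same model, we prove an exponential tail bound for each least-norm Lagrange multiplier. It does not depend on the matrix, its size or its sparsity (Theorem 3).
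4. We show that CAD can need $\Omega(n^{1/6})$ rounds on instances covered by Theorem 1. We also disprove the monotonicity property on which the stopping condition of [1] is based (Propositions 3 and 4).

### 1.2 Overview

Section 2 describes the algorithm and Section 3 states its guarantees. Section 4 applies them to the setting of [1] and discusses their limits. Section 5 concludes. Proofs are in Appendix A, and Appendix B treats stopping conditions.

## 2 Anchored CAD: a projection layer with certified accuracy

### 2.1 Preliminaries

**Convex constraint sets.** Let $C=\bigcap_{i=1}^m C_i\subset\mathbb R^n$ be non-empty. Each $C_i$ is closed and convex, and restricts only the variables in a set $N_i$. Let $l_j$ count the constraints involving variable $j$, and put $\ell=\max_j l_j$. Unconstrained variables can be discarded, so we assume $l_j\ge1$.

Let $d\ge1$ be such that each $C_i$ is invariant under translation by some subspace of codimension at most $d$. We may always take $d=\max_i|N_i|$, and $d=1$ for half-spaces. *Bounded degree* means that $\ell$ and $d$ are bounded. Norms are Euclidean, $\mathbb B$ is the unit ball, and $P_C$ is the projection onto $C$.

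**Accuracy.** We call $x$ an *$\epsilon$-projection* of $w$ if
$$x=P_{C'}(w),\qquad C'=\bigcap_{i=1}^m(C_i+t_i),\qquad \max_i\|t_i\|\le\epsilon$$
for some vectors $t_i$. For $Ax\le b$ with unit rows, this says that $x$ is the exact projection after each $b_i$ is changed by at most $\epsilon$.

**Proposition 1.** *Let $x$ be an $\epsilon$-projection of $w$.*

1. *Every constraint satisfies $\operatorname{dist}(x,C_i)\le\epsilon$.*
2. *If $s+\gamma\mathbb B\subset C$ and $0<\epsilon\le\gamma/2$, then $\|x-P_C(w)\|^2\le(\epsilon/\gamma)\|w-s\|^2$.*

If $C$ contains a ball of radius $\epsilon$, exact feasibility is obtained by first shrinking each $C_i$ to $\{x:x+\epsilon\mathbb B\subset C_i\}$. For unit rows, this subtracts $\epsilon$ from each $b_i$.

**Random inputs.** For $\sigma>0$, a random vector $w$ is *$\sigma$-concentrated* if every 1-Lipschitz function $f$ satisfies
$$\mathbb E\,e^{t(f(w)-\mathbb Ef(w))}\le e^{\sigma^2t^2/2}\qquad(t\in\mathbb R).$$
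This implies
$$\operatorname{Var}f(w)\le\sigma^2,\qquad \mathbb P\big(f(w)>\mathbb Ef(w)+t\big)\le e^{-t^2/(2\sigma^2)}\quad(t\ge0).\tag{2.1}$$
Every $\sigma$-Lipschitz image of a standard Gaussian vector has this property [17, Theorem 5.5]. Examples are $\mathcal N(\mu,\sigma^2I)$ with any mean $\mu$, and the uniform distribution on $[-\sigma,\sigma]^n$. We call $w$ *symmetric* if $w$ and $-w$ have the same law.

### 2.2 The CAD algorithm

Define $B_ix=(x_j/\sqrt{l_j})_{j\in N_i}$ and stack these maps into a matrix $B$, so that $B^TB=I$. Put $K_i=B_iC_i$ and $K=\prod_iK_i$. Then $x\in C_i$ if and only if $B_ix\in K_i$. With the rescaling of [1], CAD starts from $p^{(0)}=0$ and iterates
$$x^{(k)}=w-B^Tp^{(k)},\qquad p^{(k+1)}=(I-P_K)\big(p^{(k)}+Bx^{(k)}\big).\tag{2.2}$$
The block $p_i$ is the Dykstra correction stored at constraint $i$.

For half-spaces $a_i^Tx\le b_i$, we have $p_i=\lambda_i(\sqrt{l_j}\,a_{ij})_{j\in N_i}$ with $\lambda_i\ge0$, and (2.2) becomes
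$$x^{(k)}=w-A^T\lambda^{(k)},\qquad \lambda_i^{(k+1)}=\Big(\lambda_i^{(k)}+\frac{a_i^Tx^{(k)}-b_i}{\sum_jl_ja_{ij}^2}\Big)_+.\tag{2.3}$$

### 2.3 Anchoring

Fix $\kappa>0$ and an *anchor* $u$ of the same shape as $p$. Set
$$\theta=\frac{\kappa}{1+\kappa},\qquad \beta=\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1},$$
and define
$$v(q)=q+B(w-B^Tq)+u/\kappa,\qquad S(q)=\theta\,(I-P_K)(v(q)).$$
Anchored CAD starts from $p^{(-1)}=p^{(0)}=S(u)$ and iterates
$$\begin{aligned}
q^{(k)}&=p^{(k)}+\beta\big(p^{(k)}-p^{(k-1)}\big), & z^{(k+1)}&=P_K\big(v(q^{(k)})\big),\\
p^{(k+1)}&=S(q^{(k)}), & x^{(k+1)}&=w-B^Tp^{(k+1)}.
\end{aligned}\tag{2.4}$$
As in CAD, a round consists of one projection onto each $K_i$ and one exchange between constraints and variables. We write $e^{(k)}=Bx^{(k)}-z^{(k)}$ for the residual, and put
$$k_\kappa=2+\sqrt{1+\kappa}\,\log\big(16m(1+\kappa)^3\big).$$

**Proposition 2.** *The corrections $p^{(k)}$ converge to a limit, denoted by $T_w(u)$. Moreover:*

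1. ***Certificate.** If $k\ge1$ and $\sqrt\ell\,\max_i\|e_i^{(k)}\|\le\epsilon$, then $x^{(k)}$ is an $\epsilon$-projection of $w$.*
2. ***Stopping time.** This test succeeds for all $k\ge k_\kappa$ provided that*
$$\max_i\|T_w(u)_i-u_i\|\le\frac{\kappa\epsilon}{2\sqrt\ell}.\tag{2.5}$$

The corrections and residuals for input $w$ and constraints $C_i+s$ equal those for input $w-s$ and constraints $C_i$. The algorithm therefore never needs to know $s$.

### 2.4 Learning the anchor

We learn the anchor as a running average of limiting corrections. Given independent training inputs $w_0,w_1,\dots$, set
$$u_0=0,\qquad u_{t+1}=(1-\alpha)u_t+\alpha\,T_{w_t}(u_t),\tag{2.6}$$
and return $u_t$ for a uniformly random $t\in\{0,\dots,N-1\}$. For $\sigma$-concentrated inputs, we call an anchor *calibrated* if
$$\|\mathbb E\,T_w(u)-u\|\le\sigma\sqrt\kappa/2.$$
This does not require $u$ to be close to a Lagrange multiplier of the projection problem. Such a multiplier need not even exist.

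## 3 Analysis of the anchored CAD algorithm

Throughout, $\epsilon>0$ is the tolerance and $\rho\in(0,1)$ is the failure probability.

### 3.1 Arbitrary convex constraints

**Theorem 1.** *Fix closed convex constraints $C_1,\dots,C_m$ with non-empty intersection $C$. An instance consists of an input $w$ and the constraints $C_i+s$, where $(w,s)$ is random and $w-s$ is $\sigma$-concentrated. Let*
$$\kappa=\frac{\ell\sigma^2}{\epsilon^2}\Big(1+\sqrt d+\sqrt{2\log(m/\rho)}\Big)^2.$$

1. *For every calibrated anchor, with probability at least $1-\rho$, all iterates $x^{(k)}$ with $k\ge k_\kappa$ are $\epsilon$-projections of $w$.*
2. *Calibrated anchors exist. Put $R^2=\mathbb E\operatorname{dist}(w-s,C)^2$. With $\alpha=\rho/(2n)$ and any positive integer $N\ge16nR^2/(\rho\sigma)^2$, the rule (2.6) returns one with probability at least $1-\rho$.*

For bounded $\ell,d,\sigma$, with $\epsilon\le1$ and $\rho=1/m$, the number of rounds is
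$$O\big(\epsilon^{-1}\log^{3/2}(m/\epsilon)\big).$$
It does not depend on the angles between constraints, on whether $C$ has an interior, or on the distance from the input to $C$. That distance affects only the number of training samples. The proof is in Appendix A.3.

### 3.2 Randomly oriented constraints

When the constraints change with every instance, there is no opportunity to learn an anchor. We show that none is needed if their orientations are random.

Call a closed convex set $D$ *reflectable* if $D\cup(-D)$ is convex. Half-spaces and slabs containing the origin are reflectable. So are all symmetric convex sets, including subspaces and norm balls.

**Theorem 2.** *Let $D_1,\dots,D_m$ be reflectable constraints, each containing $\gamma\mathbb B$, where $\gamma\ge0$. Let $C_i=s+\xi_iD_i$ with independent uniform signs $\xi_i\in\{-1,1\}$. Suppose that $w-s$ is symmetric, $\sigma$-concentrated and independent of the signs. Take $u=0$ and*
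$$\kappa=\frac{4\ell d\sigma^2\log(2dm/\rho)}{\epsilon(\gamma+\epsilon)}.$$
*Then, with probability at least $1-\rho$, all iterates $x^{(k)}$ with $k\ge k_\kappa$ are $\epsilon$-projections of $w$.*

For fixed $\gamma>0$, and the other parameters as above, this gives $O(\epsilon^{-1/2}\log^{3/2}(m/\epsilon))$ rounds. The estimate behind it also applies to the exact projection, where it needs no sparsity.

**Theorem 3.** *Let $a_1,\dots,a_m\in\mathbb R^n$ and $b_1,\dots,b_m>0$ be arbitrary. Let $\xi_i$ be independent uniform signs, and let $w$ be symmetric, $\sigma$-concentrated and independent of them. Let $\lambda$ be the least-norm Lagrange multiplier for*
$$\min_x\ \tfrac12\|x-w\|^2\quad\text{s.t.}\quad \xi_ia_i^Tx\le b_i,\quad 1\le i\le m.$$
*Then, for every $i$ and every $t\ge0$,*
$$\mathbb P(b_i\lambda_i>t)\le2e^{-t/\sigma^2}.$$

In particular, with probability at least $1-\rho$, every $\lambda_i$ is at most $\mu_i=\sigma^2\log(2m/\rho)/b_i$. On this event, the optimality conditions show that replacing the constraints by the penalty $\sum_i\mu_i(\xi_ia_i^Tx-b_i)_+$ leaves the minimiser unchanged. Soft constraints with logarithmic weights are thus exact in this model.

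The exponential form of the tail cannot be improved. Take the constraints $x_1\le1$ and $-x_1+x_2/\sqrt t\le1$, with $w\sim\mathcal N(0,I)$. If both signs are positive, $w_1\ge1$ and $w_2>3\sqrt t$, then the projection is $(1,2\sqrt t)$ and $\lambda_1\ge\lambda_2>t$. This event has probability $\Omega(e^{-5t})$.

We prove both theorems in Appendix A.4. For half-spaces, the idea is that a randomly oriented constraint has the same effect on the law of the minimiser as a two-sided slab that is present with probability $1/2$. This turns the problem into a symmetric one. In a symmetric problem, the cost of forcing $a_i^Tx=0$ has an odd 1-Lipschitz signed square root, and this cost bounds $b_i\lambda_i$.

### 3.3 Comparison with CAD

**Proposition 3.** *There are a constant $c>0$ and arbitrarily large systems $Ax\le b$ with $m=n$, at most two variables per constraint, $\ell\le9$ and $0.08\,\mathbb B\subset C$, such that the following holds for $w\sim\mathcal N(0,I)$ with probability tending to one. The test $\max_i(Ax-b)_i\le0.1$ fails*

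1. *at every CAD iterate with $k\le cn^{1/6}$;*
2. *at the limit of anchored CAD with $u=0$, for every $\kappa\le cn^{1/3}$.*

On these instances Theorem 1 needs $O(\log^{3/2}n)$ rounds. The second statement shows that neither the calibration in Theorem 1 nor the random signs in Theorem 2 can be dropped.

## 4 Applications

### 4.1 Projection layers on a fixed network

Suppose that a trained GNN is deployed on a fixed graph of bounded degree, with constraints $Ax\le b_0+As$ and $\{x:Ax\le b_0\}\neq\emptyset$. Let the node features and the entries of $s$ be independent Gaussian or uniform variables of bounded variance, with arbitrary means.

A fixed number of layers with Lipschitz message and update functions has a Euclidean Lipschitz constant independent of $n$. The vector $w-s$, where $w$ is the GNN output, is then $O(1)$-concentrated. Theorem 1 applies, however $w$ depends on $A$ and $b$.

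### 4.2 Random sparse polyhedra

The test constraints of [1] have sparse random unit rows and $b=b_0+As$, where $(b_0)_i\in[0.1,1]$ and $s\sim\mathcal N(0,I)$. Take the direction of each row uniform on its support, $m=O(n)$, and bounded average degree. Let $w$ be independent and uniform on $[-\delta,\delta]^n$, as in their projection experiments.

Condition on $b_0$ and on the rows up to sign. Theorem 2 then applies with $d=1$, $\gamma=0.1$ and $\sigma^2=1+\delta^2$. Each $l_j$ is binomial with bounded mean, so $\ell=O(\log n)$ with high probability. For every $\delta$ and every $\epsilon\le1$, the zero anchor therefore gives an $\epsilon$-projection, with high probability, in
$$O\Big(\frac{1+\delta}{\sqrt\epsilon}\,\log n\,\log\frac{n(1+\delta)}{\epsilon}\Big)$$
rounds. The same holds if $s=0$.

### 4.3 Discussion

Our accuracy is a backward error, uniform over the constraints. Proposition 1 converts it to a Euclidean forward error, but we do not bound $\|x-P_C(w)\|_\infty$ by $\epsilon$. The bounds are polynomial in $1/\epsilon$ and assume exact arithmetic, and the training rule uses the limits $T_w(u)$.

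Neither theorem covers instances in which the matrix changes and the input also depends on that matrix. We also do not know whether unmodified CAD takes polylogarithmically many rounds in the model of Theorem 2.

## 5 Conclusion

On concentrated random inputs, approximate projection onto sparse convex constraints need not become much slower as the graph grows or its constraints become ill-conditioned. A running average of Dykstra corrections gives a polylogarithmic number of rounds for any fixed feasible system. For randomly oriented reflectable constraints and independent symmetric inputs, the same is true without training.

## A Proofs

By translation, we take $s=0$ throughout.

### A.1 Properties of $\epsilon$-projections

*Proof of Proposition 1.* The first statement follows from $x\in C_i+t_i$.

For the second, put $\eta=\epsilon/\gamma\le1/2$ and $y=P_C(w)$. Since $\pm t_i\in\eta C_i$, convexity gives $(1-\eta)C\subset C'\subset(1+\eta)C$. We test the projection inequality for $y$ at $x/(1+\eta)$, and the one for $x$ at $(1-\eta)y$:
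$$\langle w-y,x-y\rangle\le\eta\langle w-y,y\rangle,\qquad \langle w-x,y-x\rangle\le\frac{\eta}{1-\eta}\langle w-x,x\rangle.$$
The left sides add up to $\|x-y\|^2$. Both inner products on the right are at most $\|w\|^2/4$, so $\|x-y\|^2\le\eta\|w\|^2$. ∎

### A.2 Convergence of anchored CAD

*Proof of Proposition 2.*

**Certificate.** We omit the index $k$. By construction, $p_i$ is an outer normal to $K_i$ at $z_i$. Let $t_i$ be supported on $N_i$ with entries $\sqrt{l_j}\,e_{ij}$. Then $\|t_i\|\le\epsilon$ and $B_i(x-t_i)=z_i$, so $x\in C'=\bigcap_i(C_i+t_i)$. For every $y\in C'$,
$$\langle w-x,y-x\rangle=\sum_i\langle p_i,B_i(y-t_i)-z_i\rangle\le0.$$
Hence $x=P_{C'}(w)$.

**Convergence.** Let $h$ be the support function of $K$, and define
$$F(p)=\tfrac12\|w-B^Tp\|^2+\tfrac1{2\kappa}\|p-u\|^2+h(p).\tag{A.1}$$
The sum of the first two terms is $L$-smooth and $\mu$-strongly convex, with $L=1/\theta$ and $\mu=1/\kappa$. Thus $L/\mu=1+\kappa$. A gradient step of length $\theta$ on these terms takes $q$ to $\theta v(q)$. Moreau's identity gives $\operatorname{prox}_{\theta h}(\theta v)=\theta(v-P_Kv)$.

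Therefore $S$ is the proximal gradient map of $F$, and (2.4) is the accelerated method for strongly convex objectives. Let $p^*$ be the minimiser of $F$. By [6, Theorem 10.42],
$$F(p^{(k)})-F(p^*)\le\big(1-\sqrt{\mu/L}\big)^k\Big[F(p^{(0)})-F(p^*)+\tfrac\mu2\|p^{(0)}-p^*\|^2\Big].$$
The proximal gradient inequality [6, Theorem 10.16] gives
$$F(S(u))-F(p^*)+\tfrac L2\|S(u)-p^*\|^2\le\tfrac L2\|u-p^*\|^2,$$
so the square bracket is at most $\frac L2\|u-p^*\|^2$. By strong convexity,
$$\|p^{(k)}-p^*\|^2\le(1+\kappa)\,e^{-k/\sqrt{1+\kappa}}\,\|u-p^*\|^2.\tag{A.2}$$
In particular, $T_w(u)=p^*$.

**Stopping time.** Put $x^*=w-B^Tp^*$ and $z^*=P_K(v(p^*))$. The equation $p^*=S(p^*)$ rearranges to
$$e^*:=Bx^*-z^*=(p^*-u)/\kappa.\tag{A.3}$$
Under (2.5), we have $\sqrt\ell\,\|e_i^*\|\le\epsilon/2$ for every $i$, and $\sqrt\ell\,\|u-p^*\|\le\kappa\sqrt m\,\epsilon/2$.

The maps $BB^T$, $v$ and $P_K$ are non-expansive. For $k\ge2$ it follows that
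$$\|e^{(k)}-e^*\|\le\|p^{(k)}-p^*\|+\|q^{(k-1)}-p^*\|\le4\max_{k-2\le t\le k}\|p^{(t)}-p^*\|.$$
Combining this with (A.2) gives
$$\ell\,\|e^{(k)}-e^*\|^2\le16m(1+\kappa)^3e^{-(k-2)/\sqrt{1+\kappa}}\,(\epsilon/2)^2.$$
For $k\ge k_\kappa$ the right side is at most $(\epsilon/2)^2$, so the test succeeds. ∎

### A.3 Arbitrary convex constraints

**Lemma 1.** *For fixed $u$, the map $w\mapsto T_w(u)$ is $(\sqrt\kappa/2)$-Lipschitz.*

*Proof.* The minimiser of (A.1) satisfies $B(w-B^Tp)-(p-u)/\kappa\in\partial h(p)$. Let $\delta w$ and $\delta p$ be the differences between two inputs and between their minimisers. Monotonicity of $\partial h$ gives
$$\|\delta p\|^2/\kappa\le\langle\delta w-B^T\delta p,\;B^T\delta p\rangle\le\|\delta w\|^2/4.\qquad∎$$

*Proof of Theorem 1.*

**Part 1.** Write $p=T_w(u)$ and $\bar p=\mathbb Ep$. The block $p_i$ is a normal of $K_i$. The injective map $B_i^T$ sends normals of $K_i$ to normals of $C_i$, so $p_i$ lies in a fixed subspace of dimension at most $d$.

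Applying Lemma 1 and the variance bound in (2.1) to orthonormal coordinates of this subspace gives
$$\mathbb E\|p_i-\bar p_i\|\le\tfrac12\sigma\sqrt{\kappa d}.$$
The function $w\mapsto\|p_i-\bar p_i\|$ is also $(\sqrt\kappa/2)$-Lipschitz. By (2.1) and a union bound, with probability at least $1-\rho$,
$$\max_i\|p_i-\bar p_i\|\le\tfrac12\sigma\sqrt\kappa\,\big(\sqrt d+\sqrt{2\log(m/\rho)}\big).$$
Calibration gives $\|\bar p_i-u_i\|\le\frac12\sigma\sqrt\kappa$. By the choice of $\kappa$, the two bounds add up to $\kappa\epsilon/(2\sqrt\ell)$. Thus (2.5) holds, and Proposition 2 applies.

**Part 2.** Define
$$G_w(p)=\tfrac12\|B^Tp\|^2-\langle w,B^Tp\rangle+h(p),\qquad \phi_w(u)=\min_p\big\{\kappa G_w(p)+\tfrac12\|p-u\|^2\big\}.$$
The minimiser is $T_w(u)$. As a Moreau envelope, $\phi_w$ has the 1-Lipschitz gradient $u-T_w(u)$.

Taking $p=0$ shows that $\phi_w(0)\le0$. Since $h(p)\ge\langle B^Tp,P_C(w)\rangle$, we also have $G_w\ge-\frac12\operatorname{dist}(w,C)^2$. Hence $\Phi=\mathbb E\phi_w$ is finite and
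$$\Phi(0)-\inf\Phi\le\kappa R^2/2.$$
By Lemma 1 the gradients of $\phi_w$ are integrable, locally uniformly in $u$. Therefore $\Phi$ is 1-smooth, with $\nabla\Phi(u)=u-\mathbb ET_w(u)$.

The rule (2.6) is stochastic gradient descent on $\Phi$. The variance of its gradient estimate is at most
$$\mathbb E\|T_w(u)-T_{\mathbb Ew}(u)\|^2\le\kappa n\sigma^2/4.$$
We now use the descent argument of [18]. Since $\alpha\le1$, smoothness gives
$$\mathbb E\Phi(u_{t+1})\le\mathbb E\Phi(u_t)-\frac\alpha2\,\mathbb E\|\nabla\Phi(u_t)\|^2+\frac{\alpha^2\kappa n\sigma^2}{8}.$$
Summing over $t$,
$$\frac1N\sum_{t<N}\mathbb E\|\nabla\Phi(u_t)\|^2\le\frac{\kappa R^2}{\alpha N}+\frac{\alpha\kappa n\sigma^2}{4}\le\rho\,\frac{\kappa\sigma^2}{4}.$$
By Markov's inequality, the returned anchor is calibrated with probability at least $1-\rho>0$. ∎

### A.4 Randomly oriented constraints

The first lemma exchanges a pair of convex functions for their minimum and maximum.

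**Lemma 2.** *Let $H,f_+,f_-:\mathbb R^n\to\mathbb R$ be convex, with $H$ strongly convex. Put $f_\wedge=\min(f_+,f_-)$ and $f_\vee=\max(f_+,f_-)$, and suppose that $f_\wedge$ is convex. Let $x_\bullet$ minimise $H+f_\bullet$. Then $(x_+,x_-)$ is a permutation of $(x_\wedge,x_\vee)$.*

*Proof.* We may assume $f_+(x_\wedge)\le f_-(x_\wedge)$. Then $H+f_+\ge H+f_\wedge$ with equality at $x_\wedge$, so $x_+=x_\wedge$.

Suppose that $f_-(x_-)<f_+(x_-)$. By continuity, $f_\wedge=f_-$ near $x_-$. Then $x_-$ is a local minimiser of the convex function $H+f_\wedge$, so $x_-=x_\wedge$. This contradicts our assumption.

Hence $f_\vee(x_-)=f_-(x_-)$. Since $H+f_\vee\ge H+f_-$, we conclude that $x_\vee=x_-$. ∎

The second lemma bounds the cost of linear equations in a symmetric problem. Let $E:\mathbb R^n\to\mathbb R$ be even and 1-strongly convex. For a subspace $W$, put
$$M_W(w)=\min_{x\in W}\{E(x)-\langle w,x\rangle\}.$$

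**Lemma 3.** *If $w$ is symmetric and $\sigma$-concentrated, and $W$ has codimension at most $d$, then for all $t\ge0$,*
$$\mathbb P\big(M_W(w)-M_{\mathbb R^n}(w)>t\big)\le2d\,e^{-t/(d\sigma^2)}.$$

*Proof.* Let $U$ be any subspace, $a$ any vector, and $U'=U\cap a^\perp$. Write $x_U(w)$ for the minimiser defining $M_U(w)$. It is odd and continuous in $w$, and $\nabla M_U=-x_U$. The same holds for $U'$.

Set $\Delta=M_{U'}-M_U\ge0$. Strong convexity on $U$ gives
$$\|\nabla\Delta\|^2=\|x_U-x_{U'}\|^2\le2\Delta.$$
Thus $\sqrt{2\Delta+\tau}$ is 1-Lipschitz for each $\tau>0$, and so is its limit $\sqrt{2\Delta}$. Define
$$\psi(w)=\operatorname{sign}\langle a,x_U(w)\rangle\,\sqrt{2\Delta(w)}.$$
This function is odd, because $x_U$ is odd and $\Delta$ is even.

We claim that $\psi$ is 1-Lipschitz. Note that $\Delta=0$ wherever $\langle a,x_U\rangle=0$. It therefore suffices to consider two points $w,w'$ at which $\langle a,x_U\rangle$ has opposite signs. This quantity vanishes at some $w''$ on the segment between them, and
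$$|\psi(w)-\psi(w')|=\sqrt{2\Delta(w)}+\sqrt{2\Delta(w')}\le\|w-w''\|+\|w''-w'\|=\|w-w'\|.$$

Symmetry gives $\mathbb E\psi(w)=0$. Applying (2.1) to $\pm\psi$ yields
$$\mathbb P(\Delta>t)\le2e^{-t/\sigma^2}.$$
Finally, $W$ is reached from $\mathbb R^n$ by at most $d$ intersections with hyperplanes. If the total increase exceeds $t$, then one of these steps contributes more than $t/d$. A union bound finishes the proof. ∎

**Lemma 4.** *Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be differentiable and convex. Suppose that each function $\min\{f_i(x),f_i(-x)\}$ is convex, and that each $f_i$ is invariant under translation by a subspace $W_i$ of codimension at most $d$. Let $w$ and $\xi$ be as in Theorem 3. Let $x^*$ minimise*
$$\tfrac12\|x-w\|^2+\sum_if_i(\xi_ix),\tag{A.4}$$
*and put $g_i=\xi_i\nabla f_i(\xi_ix^*)$. Then, for every $i$ and every $t\ge0$,*
$$\mathbb P(\langle g_i,x^*\rangle>t)\le2d\,e^{-t/(d\sigma^2)}.$$

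*Proof.* Fix $i$. For each $r\ne i$ in turn, replace the term $f_r(\xi_rx)$ by a function $\tilde f_r$ chosen with a fresh fair coin from
$$\min\{f_r(x),f_r(-x)\}\qquad\text{and}\qquad\max\{f_r(x),f_r(-x)\}.$$
Conditionally on $w$ and on all other terms, Lemma 2 shows that this replacement preserves the law of the minimiser. The joint law of $(w,\xi_i,x^*)$ is therefore unchanged, and so is the law of $\langle g_i,x^*\rangle$.

After all replacements, condition on $\xi_i$ and on the new coins. This does not affect the law of $w$. The function
$$E(x)=\tfrac12\|x\|^2+\sum_{r\ne i}\tilde f_r(x)$$
is even and 1-strongly convex. Put $H=E-\langle w,\cdot\rangle$. Optimality of $x^*$ gives $-g_i\in\partial H(x^*)$, and $g_i$ is orthogonal to $W_i$. For every $y\in W_i$,
$$H(y)\ge H(x^*)-\langle g_i,y-x^*\rangle\ge M_{\mathbb R^n}(w)+\langle g_i,x^*\rangle.$$
Hence $\langle g_i,x^*\rangle\le M_{W_i}(w)-M_{\mathbb R^n}(w)$, and Lemma 3 applies. ∎

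*Proof of Theorem 2.* Take $f_i(x)=\frac\kappa2\operatorname{dist}(B_ix,B_iD_i)^2$. These functions are differentiable and convex, and inherit the translation invariance of $D_i$. Reflectability shows that
$$\min\{f_i(x),f_i(-x)\}=\tfrac\kappa2\operatorname{dist}\big(B_ix,\;B_i(D_i\cup-D_i)\big)^2$$
is convex.

Let $p^*,x^*,z^*$ be the limits of anchored CAD with $u=0$. By (A.3), $Bx^*=z^*+p^*/\kappa$. Since $p^*$ is normal to $K$ at $z^*$, we have $z^*=P_K(Bx^*)$ and $p^*=\kappa(I-P_K)(Bx^*)$. The identity $x^*-w+B^Tp^*=0$ now says that $x^*$ minimises (A.4), with $g_i=B_i^Tp_i^*$.

Each $K_i$ contains the ball of radius $\gamma/\sqrt\ell$ about the origin. Therefore
$$\langle g_i,x^*\rangle=\langle p_i^*,z_i^*\rangle+\frac{\|p_i^*\|^2}{\kappa}\ge\frac{\gamma}{\sqrt\ell}\|p_i^*\|+\frac{\|p_i^*\|^2}{\kappa}.$$
If $\|p_i^*\|>\kappa\epsilon/(2\sqrt\ell)$, the right side exceeds
$$\frac{\kappa\epsilon(\gamma+\epsilon)}{4\ell}=d\sigma^2\log(2dm/\rho).$$
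By Lemma 4, this has probability at most $\rho/m$. Thus (2.5) holds with probability at least $1-\rho$, and Proposition 2 applies. ∎

*Proof of Theorem 3.* Take $f_i(x)=\frac\kappa2(a_i^Tx-b_i)_+^2$. Then $\min\{f_i(x),f_i(-x)\}=0$, so Lemma 4 applies with $d=1$. Put $\lambda_i^\kappa=\kappa(\xi_ia_i^Tx^*-b_i)_+$. Since $\langle g_i,x^*\rangle\ge b_i\lambda_i^\kappa$,
$$\mathbb P(b_i\lambda_i^\kappa>t)\le2e^{-t/\sigma^2}\qquad\text{for every }\kappa>0.$$
The optimality conditions show that $\lambda^\kappa$ minimises
$$\tfrac12\Big\|w-\sum_i\lambda_i\xi_ia_i\Big\|^2+b^T\lambda+\tfrac1{2\kappa}\|\lambda\|^2\qquad\text{over }\lambda\ge0.$$
Without the last term, the minimisers are the Lagrange multipliers. These exist because the constraints are linear and feasible.

Comparison with the least-norm multiplier $\lambda$ gives $\|\lambda^\kappa\|\le\|\lambda\|$, and every cluster point as $\kappa\to\infty$ is a multiplier. Hence $\lambda^\kappa\to\lambda$, and Fatou's lemma gives the result. ∎

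### A.5 A polynomial lower bound for CAD

*Proof of Proposition 3.* Index the variables by the nodes of a complete 8-ary tree of depth $J$, and write $|v|$ for the depth of node $v$. At the root $o$ impose $x_o\le0.1$. At every other node impose
$$x_v-\tfrac12x_{\operatorname{parent}(v)}\le0.1.$$
This system has the stated sparsity. It contains $0.08\,\mathbb B$ because its rows have norm at most $\sqrt5/2$.

Every point considered in the proposition has the form $x=w-A^T\lambda$ with $\lambda\ge0$, and its correction satisfies $\|p\|\ge\lambda_o$. Suppose that such a point passes the test. Induction from the root gives $x_v\le0.4$ for all $v$. We also have
$$w_v-x_v=\lambda_v-\tfrac12\sum_{v'\text{ child of }v}\lambda_{v'}.$$
At a leaf this implies $\lambda_v\ge(w_v-0.4)_+$. Multiplying the equations at internal nodes by $2^{-|v|}$ and summing, we obtain
$$\lambda_o\ge Z:=\sum_{|v|<J}2^{-|v|}(w_v-0.4)+2^{-J}\sum_{|v|=J}(w_v-0.4)_+.$$
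Since $\mathbb E(w_v-0.4)_+\ge(2\pi)^{-1/2}-0.2$,
$$\mathbb EZ\ge4^J\big((2\pi)^{-1/2}-0.2-0.4/3\big)\ge0.06\cdot4^J,\qquad \operatorname{Var}Z\le\sum_v4^{-|v|}\le2^{J+1}.$$
With probability tending to one, $Z\ge0.05\cdot4^J$ and $\|w\|\le2\sqrt n$. On this event, passing the test requires $\|p\|=\Omega(n^{2/3})$.

The CAD update of $p$ is non-expansive and $0\in K$. Hence $\|p^{(k)}\|\le k\|p^{(1)}\|\le k\|w\|$, which forces $k=\Omega(n^{1/6})$.

For the zero anchor, $h\ge0$ gives $T_0(0)=0$. Lemma 1 then gives $\|T_w(0)\|\le\sqrt\kappa\,\|w\|/2$, which forces $\kappa=\Omega(n^{1/3})$. ∎

## B Stopping conditions

Natural stopping rules for Dykstra's algorithm can be misleading [19]. In [1], CAD is stopped once its iterate is feasible to within tolerance. The justification is the numerical observation that $\|w-x^{(k)}\|$ increases with $k$, which would make every feasible iterate equal to the projection. This does not hold in general, and it is the reason we use the residual test of Proposition 2.

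**Proposition 4.** *There is a system of linear inequalities in two variables for which the third CAD iterate lies in the interior of $C$, at distance greater than $1/2$ from $P_C(w)$. In particular, $\|w-x^{(k)}\|$ is not increasing.*

*Proof.* Let $L$ be a large integer and $\tau=1/L$. Take $L-2$ copies of $x_2\le0$, together with
$$x_1+\tau x_2\le1,\qquad -x_1-2\tau x_2\le1.$$
Then $l_1=2$ and $l_2=L$. For $w=(1,8L)$, the projection onto $\{x_2\le0\}$ is feasible, so $P_C(w)=(1,0)$.

Let $\lambda$ and $\mu$ be the multipliers of the last two constraints. Their denominators in (2.3) are $2+\tau$ and $2+4\tau$. We have $x_1=1-\lambda+\mu$. As long as $x_2^{(k)}\ge0$, we also have
$$x_2^{(k+1)}=2\tau x_2^{(k)}-\tau\big(\lambda^{(k+1)}-\lambda^{(k)}\big)+2\tau\big(\mu^{(k+1)}-\mu^{(k)}\big).$$
The first three iterations give the following values.

| $k$ | $\lambda^{(k)}$ | $\mu^{(k)}$ | $x_1^{(k)}$ | $x_2^{(k)}$ |
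|---|---|---|---|---|
| 1 | $4+O(\tau)$ | $0$ | $-3+O(\tau)$ | $16+O(\tau)$ |
| 2 | $2+O(\tau)$ | $1+O(\tau)$ | $O(\tau)$ | $36\tau+O(\tau^2)$ |
| 3 | $3/2+O(\tau)$ | $1/2+O(\tau)$ | $O(\tau)$ | $-\tau/2+O(\tau^2)$ |

For large $L$, the point $x^{(3)}$ satisfies every inequality strictly, and its distance from $(1,0)$ is $1+O(\tau)$. Being feasible and different from the projection, it satisfies $\|w-x^{(3)}\|>\|w-P_C(w)\|$. Since CAD converges to $P_C(w)$ [1, Theorem 1], the distance must later decrease. ∎
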